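\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nm}[1]{\Vert #1\Vert_{\E}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{One Descent Step per Round: A Short Proof of a Corrected Convergence Theorem for Fed-ZOE}
\author{Claude}
\date{Autonomous unpublished manuscript}
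\maketitle

\begin{abstract}
Over-the-air federated learning (OtA-FL) becomes much cheaper when devices transmit a few random projections of their model updates. For the Fed-ZOE scheme, which does this, Jang, Lyu, Love, and Yang state an $O(1/\sqrt T)$ bound on the average squared gradient norm after $T$ rounds. Their inequality is false as printed. We give a short, self-contained proof of a corrected theorem with the same assumptions, iterates, leading term, and rate. The proof applies the descent inequality once per round and never follows the loss through the local steps. A single variance identity controls all the errors caused by local training, and completing a square finishes the argument. The corrected bound holds for every learning rate, and explicit examples show that each correction is needed.
\end{abstract}

\section{Introduction}

In federated learning, $K$ edge devices (EDs) each take $I$ steps of stochastic gradient descent (SGD) per round, and a parameter server (PS) averages their updates. A wireless channel can compute this average by superposition, at the cost of one symbol for each of the $S$ model parameters.

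\head{Fed-ZOE}
The scheme of \cite{zoe} lowers this cost to $L$ symbols by projecting every update onto $L$ shared random directions. Its main result, \cite[Theorem 1]{zoe}, bounds the gradient of the loss at the \emph{virtual averages}, that is, the averages of the local models after each local step.

\head{Challenges}
A simpler proof of this result faces two obstacles.

\head{C1) Reaching the Virtual Averages}
The usual route, used for local SGD in \cite{stich,yu}, follows the virtual averages step by step. In \cite{zoe}, this takes $I$ descent inequalities per round and one more for the reconstruction error, which produce six terms to be estimated and recombined. Other analyses use one descent inequality per round \cite{fedcom,fedsketch,reed}, but their conclusions concern the global models. Table~\ref{tab:related} compares these routes.

\head{C2) Errors in the Printed Bound}
Several steps in \cite{zoe} are invalid. The variance computation omits the cross terms between EDs, although they share their directions. It also counts only one of the $L$ noise symbols and exchanges an expectation with a maximum. In the descent argument, some mini-batch noise is dropped, and Jensen's inequality is applied with weights $1/K^2$. The resulting statement is false, so it has to be corrected before it can be proved.

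\begin{table}[t]
\centering
\caption{Structure of related nonconvex convergence proofs.}
\label{tab:related}
\begin{tabular}{lccc}
\toprule
Ref. & Aggregation error & Descent inequalities per round & Gradient bounded at\\
\midrule
\cite{yu} & none & $I$ & virtual averages\\
\cite{fedcom,fedsketch} & compression & $1$ & global models\\
\cite{reed} & channel & $1$ & global models\\
\cite{zoe} & compression and channel & $I+1$ & virtual averages\\
This paper & compression and channel & $1$ & both\\
\bottomrule
\end{tabular}
\end{table}

\head{Research question}
These obstacles lead to one question.
\begin{mdframed}
\centering\textbf{\textit{Can one descent inequality per round give the correct guarantee for Fed-ZOE at the virtual averages?}}
\end{mdframed}

\head{Contributions and Novelty}
The answer is yes.
\begin{itemize}
\item We prove the corrected guarantee, Theorem~\ref{thm:main}, in three short steps. The mean squared displacement of the local models is the squared displacement of their average plus their spread. The step-by-step route needs only the spread. We observe that the other summand pays for skipping the virtual sequence altogether.
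\item As a result, the proof has no descent along the local steps, no variance decomposition at each step, and no separate descent step for the reconstruction error. Local drift enters once, whereas the per-round proof in \cite{reed} handles it in both the linear and the quadratic term.
\item We refute the printed inequality and show that each change in its dependence on the parameters is needed (Section~\ref{sec:examples}). The proof of Theorem~\ref{thm:main} does not use these examples.
\end{itemize}

The tools are standard. Descent over a whole round appears in \cite{fedcom,fedsketch,reed}, and displacement bounds from bounded gradients appear in \cite{stich,yu}. Second moments of Gaussian projections are used in \cite{ns,song}. The closest later statement is \cite[Theorem 2]{airgc}, which concerns a different scheme with clipped circulant projections. Its drift term and learning-rate condition are already free of $K$, and its drift term includes the mini-batch variance. Its drift constant is $1/3$, against our $2/3$. Our comparison with that work is limited to its statement.

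\head{Notations}
We write $\Vert\cdot\Vert$ for the Euclidean norm and $x_+=\max(x,0)$. For random vectors, $\langle\mathbf{x},\mathbf{y}\rangle=\E[\mathbf{x}^\tr\mathbf{y}]$ and $\nm{\mathbf{x}}^2=\E\Vert\mathbf{x}\Vert^2$. Sums run over $1\le k\le K$, $1\le l\le L$, $0\le i<I$, and $0\le t<T$.

\section{System Model}

\head{Learning Modeling}
ED $k$ has a differentiable loss $F_k:\mathbb{R}^S\to\mathbb{R}$. The objective is $F=\frac1K\sum_kF_k$, and training starts from a given model $\bw_0$.

\head{Channel Modeling}
The PS has $N$ antennas, and ED $k$ has a fixed nonzero channel $\bh_k\in\mathbb{C}^N$ and a power budget $P$. If the EDs send symbols $x_k$, a combiner $\br$ outputs $\sum_k\br^{\mathrm H}\bh_kx_k$ plus centered Gaussian noise of variance $N_0\Vert\br\Vert^2$. As in \cite{zoe}, we treat this noise as real. Keeping the real part of circularly symmetric noise only replaces $N_0$ by $N_0/2$.

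\section{The Fed-ZOE Method}

We recall round $t$ of the algorithm of \cite{zoe}.

\subsection{Local Update}
Each ED sets $\bw_{k,t,0}=\bw_t$ and takes $I$ steps $\bw_{k,t,i+1}=\bw_{k,t,i}-\eta\bg_{k,t,i}$, where $\bg_{k,t,i}$ is a mini-batch gradient. Put
\[
\bar\bw_{t,i}=\frac1K\sum_k\bw_{k,t,i},\qquad
\Delta_{k,t}=\bw_{k,t,I}-\bw_t,\qquad
\Delta_t=\frac1K\sum_k\Delta_{k,t}.
\]

\subsection{Compression}
The EDs share a fresh matrix $\bU_t\in\mathbb{R}^{S\times L}$ with independent standard normal entries. ED $k$ computes $\bU_t^\tr\Delta_{k,t}$ and reports the empirical mean and variance of its $L$ entries. This variance satisfies $\sigma_{k,t}^2\le\Vert\bU_t^\tr\Delta_{k,t}\Vert^2/L$.

\subsection{Global Aggregation and Broadcast}
The PS chooses $\br_t$ of minimum norm subject to
\begin{equation}\label{eq:beam}
|\br_t^{\mathrm H}\bh_k|\ge\frac{\sigma_{k,t}}{K\sqrt P}\qquad\text{for all }k.
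\end{equation}
Let $\br_{\mathbf 1}$ be a minimizer when all $\sigma_{k,t}$ equal one. ED $k$ transmits its standardized projections with gain $\sigma_{k,t}/(K\br_t^{\mathrm H}\bh_k)$, and is silent if $\sigma_{k,t}=0$. The PS restores the means and broadcasts the result. The new model is $\bw_{t+1}=\bw_t+\widehat\Delta_t$, where
\begin{equation}\label{eq:update}
\widehat\Delta_t=\frac1L\bU_t\Big(\bU_t^\tr\Delta_t+\sqrt{N_0}\,\Vert\br_t\Vert\,\bz_t\Big).
\end{equation}
Here $\bz_t\in\mathbb{R}^L$ has standard normal entries and is independent of everything generated before it. Its entries may depend on one another. This covers both independent noise on each symbol and the single repeated noise sample written in \cite{zoe}.

\section{Theoretical Results}

We use the assumptions of \cite{zoe}, spelling out the conditioning and independence on which its proof also relies.

\begin{assumption}\label{ass}
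The losses and mini-batches satisfy the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $F$ has a finite minimum.
\item Every $\nabla F_k$ is $\beta$-Lipschitz.
\item Given the history before local step $i$ of round $t$, the $K$ errors $\bg_{k,t,i}-\nabla F_k(\bw_{k,t,i})$ are independent, have mean zero, and have second moment at most $\xi^2$.
\item $\Vert\nabla F_k(\bw)\Vert\le G_1$ for all $k$ and $\bw$.
\end{enumerate}
\end{assumption}

Define
\[
G_2^2=G_1^2+\xi^2,\qquad \alpha=1+\frac{S+1}{L},\qquad \nu=N_0\Vert\br_{\mathbf 1}\Vert^2.
\]

\begin{proposition}[Moments of the recovered update]\label{prop}
Conditionally on the history up to the end of local training in round $t$, we have $\E\widehat\Delta_t=\Delta_t$ and
\begin{equation}\label{eq:moment}
\E\Vert\widehat\Delta_t\Vert^2
=\alpha\Vert\Delta_t\Vert^2+\underbrace{\frac{N_0}{L^2}\E\big[\Vert\br_t\Vert^2\Vert\bU_t\bz_t\Vert^2\big]}_{\text{channel term}}
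\le\alpha\Vert\Delta_t\Vert^2+\frac{(S+2)\nu}{L}\sum_k\Vert\Delta_{k,t}\Vert^2.
\end{equation}
\end{proposition}

Appendix~\ref{app:prop} contains the proof. The quantity bounded in \cite[Theorem 1]{zoe}, with the leading term moved to the left, is
\[
\cR=\frac1{TI}\sum_{t}\sum_i\E\Vert\nabla F(\bar\bw_{t,i})\Vert^2-\frac{2}{\eta TI}\,\E\big[F(\bw_0)-F(\bw_T)\big].
\]

\begin{theorem}[Convergence]\label{thm:main}
Under Assumption~\ref{ass}, for every $\eta>0$,
\begin{equation}\label{eq:main}
\cR\le
\underbrace{\frac{2\alpha\beta\eta\xi^2}{K}}_{\text{mini-batch noise}}
+\underbrace{\frac{\beta\eta IK(S+2)\nu G_2^2}{L}}_{\text{channel noise}}
+\underbrace{\frac23\beta^2\eta^2I(I-1)G_2^2}_{\text{drift}}
+\Big(2\alpha\beta\eta I-\frac12\Big)_+G_1^2 .
\end{equation}
In particular, if $\eta=1/\sqrt{TI}\le1/(4\alpha\beta I)$, the last term vanishes and
\begin{align*}
\frac1{TI}\sum_{t}\sum_i\E\Vert\nabla F(\bar\bw_{t,i})\Vert^2
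\le\frac1{\sqrt T}\bigg(&\frac{2}{\sqrt I}\E\big[F(\bw_0)-F(\bw_T)\big]+\frac{2\alpha\beta\xi^2}{K\sqrt I}\\
&+\frac{\beta\sqrt I K(S+2)\nu G_2^2}{L}+\frac{2\beta^2(I-1)G_2^2}{3\sqrt T}\bigg),
\end{align*}
which is $O(1/\sqrt T)$ by (A1). Both bounds also hold with $\bw_t$ in place of $\bar\bw_{t,i}$.
\end{theorem}

Appendix~\ref{app:thm} contains the proof.

\head{Comparison with the printed statement}
In our notation, \cite[Theorem 1]{zoe} asserts that the condition
\begin{equation}\label{eq:oldstep}
\eta=\frac1{\sqrt{TI}}\le\frac{2}{\beta\big(1+\frac{(3S-1)I}{K^2L}\big)}
\end{equation}
implies
\begin{equation}\label{eq:old}
\cR\le\frac{\beta\eta\xi^2}{2KI}+\frac{\beta\eta IS\nu G_2^2}{L^2}+\frac{4}{3K}\beta^2\eta^2I(I-1)G_1^2.
\end{equation}
Since \eqref{eq:main} holds for all $\eta$, it covers the whole range \eqref{eq:oldstep}. In the compressive regime $L\le S$ with $S\ge2$, we have $\alpha\le(3S-1)/L$. The last term of \eqref{eq:main} then vanishes once $\eta$ is at most one eighth of the threshold in \eqref{eq:oldstep} with the factor $K^2$ deleted. The factor $K$ in our channel term is a worst case: Appendix~\ref{app:refine} replaces it by an absolute constant when $K\le\min(I,L)$.

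\section{Counterexamples and Sharpness}\label{sec:examples}

\subsection{Setup}
Take $N=1$ and $\bh_k=1$, so that $\Vert\br_t\Vert=\Vert\br_{\mathbf 1}\Vert\max_k\sigma_{k,t}$, and take $\eta=1/\sqrt{TI}$. The Huber function $H_\rho(\bw)$ equals $\Vert\bw\Vert^2/2$ for $\Vert\bw\Vert\le\rho$ and $\rho\Vert\bw\Vert-\rho^2/2$ otherwise. It is nonnegative, and its gradient is $1$-Lipschitz with norm at most $\rho$. All examples below satisfy Assumption~\ref{ass}.

\subsection{Results}

\head{Mini-batch noise}
Fix any $T,I,K,S,L$, any $\xi>0$, and a unit vector $\bv$. Give each ED $2K$ samples with losses $\beta H_\rho(\bw)+d\,\bv^\tr\bw$. One sample has $d=\xi\sqrt K$, one has $d=-\xi\sqrt K$, and the others have $d=0$. With batch size one, $F_k=\beta H_\rho$ and the gradient variance is $\xi^2$.

Let $\bw_0=\mathbf 0$, $\rho=\beta^{-1/2}$, and $\beta\to0$. Then $G_1=\sqrt\beta\to0$, and \eqref{eq:oldstep} eventually holds. The model $\bw_T$ converges pathwise to the output $\bw_T^\circ$ of the algorithm with $\beta=0$. This output is a sum of $T$ independent, identically distributed, centered increments $\widehat\Delta_t^\circ$. Dropping the gradient terms from $\cR$ and using Fatou's lemma and \eqref{eq:moment}, we get
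\begin{equation}\label{eq:lower}
\liminf_{\beta\to0}\frac{\cR}{\beta}\ge\frac{\E\Vert\bw_T^\circ\Vert^2}{\eta TI}=\frac{\E\Vert\widehat\Delta_0^\circ\Vert^2}{\eta I}\ge\frac{\alpha\eta\xi^2}{K}.
\end{equation}
For $N_0=0$, this exceeds what \eqref{eq:old} allows by the factor $2\alpha I$, and the violation persists for small $N_0>0$. Hence \emph{the printed theorem fails for every choice of $T,I,K,S,L$}, and the first term of \eqref{eq:main} is sharp within a factor of two.

\head{Channel noise}
In the same example, take $I=1$ and $S,L\ge2$. At $\beta=0$ we have $\sigma_{k,0}^2=\eta^2d_k^2X$, where $d_k$ is the value sampled by ED $k$ and $X$ is the empirical variance of $\bU_0^\tr\bv$. Here
\[
\E X=\frac{L-1}{L}\ge\frac12,\qquad
\E\max_kd_k^2=K\xi^2\big(1-(1-1/K)^K\big)\ge\frac{K\xi^2}{2}.
\]
The component of $\bU_0\bz_0$ orthogonal to $\bv$ has second moment $(S-1)L\ge SL/2$. This component, $X$, and $(d_k)_k$ are independent. Keeping the channel term of \eqref{eq:moment} in \eqref{eq:lower} therefore gives
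\[
\liminf_{\beta\to0}\frac{\cR}{\beta}\ge\frac{\eta KS\nu\xi^2}{8L}.
\]
For large $N_0$, the channel terms dominate both \eqref{eq:main} and \eqref{eq:old}. Thus the order $S/L^2$ must become $KS/L$, and at $I=1$ our channel term is sharp within a factor of $16$.

\head{Drift does not decay with $K$}
Let $S=1$, $I=2$, $\xi=N_0=0$, and $w_0=1$, with $K$ even. Give half of the EDs the loss $H_1(w)$ and the rest the loss $-(1-\eta/2)w$. Then $\beta=G_1=1$, condition \eqref{eq:oldstep} holds, and $F$ is minimized at $1-\eta/2$.

The two local updates are $\mp(2\eta-\eta^2)$. They cancel, so $w_t=1$ for all $t$. Since $F'(1)=\eta/4$, we have $\cR\ge\eta^2/32$. Inequality \eqref{eq:old} claims $\cR\le8\eta^2/(3K)$, which is false for $K\ge86$. Replacing $F(w_T)$ by $\min F$ would add only $\eta^3/8$ to the bound, so even that weaker claim fails for large $T$.

\head{Drift depends on the mini-batch noise}
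Let $S=1$, $I=2$, $N_0=0$, and $F_k(w)=\sin w$, with equally likely gradient errors $\pm\pi/\eta$. Choose $w_0\in[0,\eta/2]$ with $2w_0=\eta\cos w_0$. One local step leads to $-w_0\pm\pi$, where the gradient is $-\cos w_0$. The expected local update is therefore zero at $w_0$, and it is continuous in the starting point.

By the law of large numbers and induction on $t$, each $w_t$ tends to $w_0$ in probability as $K\to\infty$. Hence $\liminf_{K\to\infty}\cR\ge\frac12\cos^2w_0\ge3/8$. With $G_1=1$ in place of $G_2$, the right side of \eqref{eq:main} would tend to $4\eta^2/3$ for small $\eta$. So that replacement is impossible.

\head{The learning-rate threshold does not improve with $K$}
Let $I=1$, $\xi=N_0=0$, $F_k=\beta H_\rho$, and $\bw_0\ne\mathbf 0$. As $\rho\to\infty$, the iterates converge pathwise to the iterates $\bw_t^\circ$ for the loss $\beta\Vert\bw\Vert^2/2$. By Proposition~\ref{prop}, these satisfy $\E\Vert\bw_{t+1}^\circ\Vert^2=(1-2\beta\eta+\alpha\beta^2\eta^2)\E\Vert\bw_t^\circ\Vert^2$. Fatou's lemma gives
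\[
\liminf_{\rho\to\infty}\cR\ge(\alpha\beta\eta-1)\frac{\beta^2}{T}\sum_t\E\Vert\bw_t^\circ\Vert^2,
\]
which is positive whenever $\alpha\beta\eta>1$, for every $K$. In contrast, \eqref{eq:oldstep} and \eqref{eq:old} claim $\cR\le0$ for any $\beta\eta<2$ once $K$ is large.

\section{Conclusion}

One descent inequality per round is enough to prove the $O(1/\sqrt T)$ rate of Fed-ZOE, at both the virtual averages and the global models. The printed coefficients of \cite{zoe} cannot be proved, and Theorem~\ref{thm:main} supplies valid ones. We do not claim that its absolute constants are optimal. Like the original theorem, it assumes bounded gradients, full participation, and exact channel knowledge.

\appendices

\section{Proof of Proposition \ref{prop}}\label{app:prop}

Drop the index $t$, and let $\bu_l$ be the columns of $\bU$. Rotating a fixed vector $\bv$ onto the first axis shows that
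\begin{equation}\label{eq:gauss}
\E\big[\Vert\bu_l\Vert^2(\bu_l^\tr\bv)^2\big]=\big(3+(S-1)\big)\Vert\bv\Vert^2=(S+2)\Vert\bv\Vert^2.
\end{equation}

\head{The equalities}
Since $\bz$ is centered and independent of $(\bU,\br)$, the noise in \eqref{eq:update} contributes neither a mean nor a cross term. The signal is the average of the $L$ independent vectors $\bu_l\bu_l^\tr\Delta$, each with mean $\Delta$ and, by \eqref{eq:gauss}, total variance $(S+1)\Vert\Delta\Vert^2$. It therefore has mean $\Delta$ and second moment $\alpha\Vert\Delta\Vert^2$.

\head{The inequality}
The vector $(\max_k\sigma_k)\br_{\mathbf 1}$ satisfies \eqref{eq:beam}, so
\begin{equation}\label{eq:r}
N_0\Vert\br\Vert^2\le\frac\nu L\max_k\Vert\bU^\tr\Delta_k\Vert^2\le\frac\nu L\sum_k\Vert\bU^\tr\Delta_k\Vert^2.
\end{equation}
Given $\bz$, multiply $\bU$ on the right by an orthogonal matrix that sends $\bz$ to the positive first axis. This preserves the law of $\bU$ and every $\Vert\bU^\tr\Delta_k\Vert$, and it turns $\bU\bz$ into $\Vert\bz\Vert\bu_1$. As $\E\Vert\bz\Vert^2=L$, the channel term is at most
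\[
\frac{\nu}{L^2}\sum_k\sum_l\E\big[\Vert\bu_1\Vert^2(\bu_l^\tr\Delta_k)^2\big]\le\frac{(S+2)\nu}{L}\sum_k\Vert\Delta_k\Vert^2,
\]
by \eqref{eq:gauss} for $l=1$ and by independence for $l\ne1$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

Fix a round $t$ and set
\[
\ba=\nabla F(\bw_t),\qquad \bb_i=\nabla F(\bar\bw_{t,i}),\qquad \bmm_i=\frac1K\sum_k\nabla F_k(\bw_{k,t,i}).
\]

\head{Part A: The three gradients are close}
By (A3) and (A4), $\nm{\bg_{k,t,i}}\le G_2$. Hence $\nm{\bw_{k,t,i}-\bw_t}\le\eta iG_2$ for $0\le i\le I$. By (A2), Jensen's inequality, and the variance identity for $K$ points,
\begin{align}
\nm{\ba-\bb_i}^2+\nm{\bmm_i-\bb_i}^2
&\le\beta^2\Big(\nm{\bw_t-\bar\bw_{t,i}}^2+\frac1K\sum_k\nm{\bw_{k,t,i}-\bar\bw_{t,i}}^2\Big)\notag\\
&=\frac{\beta^2}{K}\sum_k\nm{\bw_{k,t,i}-\bw_t}^2\le(\beta\eta iG_2)^2.\label{eq:A}
\end{align}

\head{Part B: One descent step}
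Write $\Delta_t=-\eta(\sum_i\bmm_i+\be)$, where $K\be$ is the sum of the $KI$ gradient errors of the round. By (A3), these errors are orthogonal to each other and to $\ba$ with respect to $\langle\cdot,\cdot\rangle$. Thus $\langle\ba,\be\rangle=0$ and $\nm{\be}^2\le I\xi^2/K$, and the Cauchy--Schwarz inequality gives $\nm{\Delta_t}^2\le2\eta^2I(\sum_i\nm{\bmm_i}^2+\xi^2/K)$.

Assumption (A2) implies the descent inequality $F(\bw+\bv)\le F(\bw)+\nabla F(\bw)^\tr\bv+\frac\beta2\Vert\bv\Vert^2$. Apply it at $\bw_t$ with $\bv=\widehat\Delta_t$, and use Proposition~\ref{prop} with $\nm{\Delta_{k,t}}\le\eta IG_2$:
\begin{equation}\label{eq:B}
\frac{2}{\eta I}\E\big[F(\bw_{t+1})-F(\bw_t)\big]
\le\frac1I\sum_i\Big(2\alpha\beta\eta I\nm{\bmm_i}^2-2\langle\ba,\bmm_i\rangle\Big)
+\frac{2\alpha\beta\eta\xi^2}{K}+\frac{\beta\eta IK(S+2)\nu G_2^2}{L}.
\end{equation}

\head{Part C: Completing the square}
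Expanding both sides verifies the identity
\[
\nm{\bb_i}^2+\tfrac12\nm{\bmm_i}^2-2\langle\ba,\bmm_i\rangle
=2\nm{\ba-\bb_i}^2+\nm{\bmm_i-\bb_i}^2-\tfrac12\nm{2(\ba-\bb_i)+\bmm_i}^2.
\]
By \eqref{eq:A}, the right side is at most $2(\beta\eta iG_2)^2$. Since $\nm{\bmm_i}\le G_1$, the $i$-th summand in \eqref{eq:B} is at most
\[
-\nm{\bb_i}^2+2(\beta\eta iG_2)^2+\big(2\alpha\beta\eta I-\tfrac12\big)_+G_1^2.
\]
Use $\frac1I\sum_ii^2\le I(I-1)/3$ and average \eqref{eq:B} over $t$. The losses telescope, which proves \eqref{eq:main}.

For the global models, repeat the argument with $\bw_t$ in place of $\bar\bw_{t,i}$. The equality in \eqref{eq:A} is then trivial, and nothing else changes. \hfill$\blacksquare$

\section{An Optional Refinement of the Channel Term}\label{app:refine}

The factor $K$ in the channel term of \eqref{eq:main} may be replaced by $(1+\sqrt{2K/L})(1+K/I)$.

Given the local updates, write $\Vert\bU^\tr\Delta_k\Vert^2/L=\Vert\Delta_k\Vert^2X_k$, where $LX_k$ is chi-squared with $L$ degrees of freedom. Then $\max_kX_k\le1+Z$, where $Z=(\sum_k(X_k-1)^2)^{1/2}$ satisfies $\E Z^2=2K/L$. Keep the maximum in \eqref{eq:r} and rotate as before. Since $\E\Vert\bu_1\Vert^4=S(S+2)$, the Cauchy--Schwarz inequality bounds the channel term of \eqref{eq:moment} by
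\[
\frac\nu L\,\E\big[\Vert\bu_1\Vert^2(1+Z)\big]\max_k\Vert\Delta_k\Vert^2
\le\frac{(S+2)\nu}{L}\big(1+\sqrt{2K/L}\big)\max_k\Vert\Delta_k\Vert^2.
\]
Let $\be_k$ be the sum of the $I$ gradient errors of ED $k$, so that $\nm{\be_k}^2\le I\xi^2$. Then $\max_k\Vert\Delta_k\Vert\le\eta IG_1+\eta(\sum_k\Vert\be_k\Vert^2)^{1/2}$, and hence
\[
\E\max_k\Vert\Delta_k\Vert^2\le\eta^2\big(IG_1+\sqrt{KI}\,\xi\big)^2\le(1+K/I)\,\eta^2I^2G_2^2.
\]
Using these two bounds in Part B proves the claim. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{zoe}
J. Jang, H. Lyu, D. J. Love, and H. J. Yang, ``Fed-ZOE: Communication-efficient over-the-air federated learning via zeroth-order estimation,'' arXiv:2412.16779, Dec. 2024.

\bibitem{stich}
S. U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019.

\bibitem{yu}
H. Yu, S. Yang, and S. Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{Proc. AAAI}, 2019, arXiv:1807.06629.

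\bibitem{fedcom}
F. Haddadpour, M. M. Kamani, A. Mokhtari, and M. Mahdavi, ``Federated learning with compression: Unified analysis and sharp guarantees,'' in \emph{Proc. AISTATS}, 2021, arXiv:2007.01154.

\bibitem{fedsketch}
F. Haddadpour, B. Karimi, P. Li, and X. Li, ``FedSKETCH: Communication-efficient and private federated learning via sketching,'' arXiv:2008.04975, 2020.

\bibitem{reed}
H. Chen and Z. Bozorgasl, ``Resource-element energy difference for noncoherent over-the-air federated learning,'' arXiv:2605.07263, 2026.

\bibitem{ns}
Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, vol. 17, pp. 527--566, 2017.

\bibitem{song}
Z. Song, Y. Wang, Z. Yu, and L. Zhang, ``Sketching for first order method: Efficient algorithm for low-bandwidth channel and vulnerability,'' in \emph{Proc. ICML}, 2023, arXiv:2210.08371.

\bibitem{airgc}
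J. Jang, H. Lyu, and H. J. Yang, ``AirGC-CD: Gaussian-circulant precoding for exactly debiasable PAPR reduction in over-the-air federated learning,'' arXiv:2609.23084, 2026.

\end{thebibliography}

\end{document}
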